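# A Decoupled Approach to Regulating Driftless Nonholonomic Systems under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of holding a driftless nonholonomic system at a target against additive white noise of size $\epsilon$, with a quadratic penalty on state and control. Small-noise problems are usually treated by adding linear feedback to a noiseless optimal trajectory. On a fixed horizon, the noise then costs $O(\epsilon^2)$. A nonholonomic system at rest, however, has an unstabilizable linearization, and this theory does not determine the cost over long horizons.

We find the optimal long-run cost, including its leading constant. Suppose that the input fields are smooth, bounded, Lipschitz and independent at the target, and that the steering distance to the target grows at most linearly. Let $r\ge2$ be the length of the Lie brackets needed to span the state space at the target. If the noise excites the last layer of brackets, as every nondegenerate noise does, the optimal cost per unit time is $(\lambda+o(1))\,\epsilon^{2r/(2r-1)}$. The constant $\lambda$ comes from two decoupled problems: a noiseless trajectory optimization, and the impulse control of a Brownian motion in the last layer alone. A policy that coasts and occasionally executes an open loop maneuver attains it. We also obtain a sharp lower bound on the effort needed for high accuracy, valid at every noise level.

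## I. INTRODUCTION

Stochastic optimal control of nonlinear systems is difficult because dynamic programming must be carried out over the whole state space. When the noise is small, one hopes to replace most of that computation by deterministic trajectory optimization. The decoupled data based control (D2C) method of Wang, Parunandi, Yu, Kalathil and Chakravorty [1] takes this route. It optimizes a noiseless trajectory, linearizes around it, and adds a linear regulator. For smooth policies on a fixed horizon, the expected cost is the nominal cost plus $O(\epsilon^2)$.

The hardest tasks in [1] bring a swimmer to a goal. We ask what happens when such a vehicle has to stay there. The noiseless plan is then to remain at rest. Noise pushes the vehicle in directions that it can reach only through cyclic motions, and the linearization at rest does not see these motions. What does the noise cost in this situation, and can the design still be decoupled?

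We answer both questions for driftless, or kinematic, systems. The exponent has a short explanation. Removing an error of size $Z$ along a bracket of length $r$ takes a maneuver of amplitude $Z^{1/r}$ and cost $Z^{2/r}$. The noise recreates the error in time $Z^2/\epsilon^2$. The cost rate is therefore about $Z^2+\epsilon^2Z^{2/r-2}$, whose minimum has order $\epsilon^{2r/(2r-1)}$. The main work is to show that no policy improves on the best sequence of separate maneuvers, even in the leading constant.

**Related works:** Small-noise expansions of optimal costs go back to Fleming [2]. The estimate of [1] was later sharpened: under smoothness and regularity assumptions, the noiseless optimal feedback is within $O(\epsilon^4)$ of the optimum [3], [4]. These results concern a fixed horizon and do not conflict with ours.

Brockett [5] showed that the systems considered here cannot be stabilized by smooth static feedback. They can be stabilized by time-varying feedback [6], and repeated open loop steering is used in [7]. The failure of quadratic costs in noiseless predictive control of such systems is studied in [8]. To our knowledge, neither the exponent nor the constant of the optimal cost under noise was known.

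We use the nilpotent approximation of sub-Riemannian geometry [9]–[11]. Our open loop problem is a variant of the isoholonomic problem [12]. Impulse control of Brownian motion is classical [13] and underlies event-triggered control [14]. The closest asymptotic results concern small transaction and tracking costs [15], [16], where long-run control of Brownian motion also appears as a limit. There, the price of an intervention is given. Here it has to be derived from the dynamics, and a policy may overlap its maneuvers or leave them unfinished. Our lower bound borrows the subsolution method of weak KAM theory [17] and the commutator argument of Friedrichs [18].

**Our Contributions:** Under Assumptions A1–A3 below, we prove the following.

1. The optimal cost rate is asymptotic to $\lambda\epsilon^{2r/(2r-1)}$ on all horizons much longer than $\epsilon^{-2(r-1)/(2r-1)}$. The target may be a singular point of the bracket structure.
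2. A decoupled design attains this cost. Dynamic programming is needed only in the last bracket layer, which has dimension one for a vehicle with any number of aligned trailers.
3. At any noise level, a small mean square error $P$ requires a mean square effort $U$ with $UP^{3-2/r}\gtrsim\epsilon^4$. We give the best constant as $P\to0$.

The model is taken as known. Systems with drift are not covered, nor is noise that enters only through the actuators, as in the simplified model of [1].

Section II states the problem. Section III gives the decoupling principle and proves the lower bound. Section IV constructs the policy. Section V derives explicit constants and compares other designs. The lemmas are proved in the Appendix.

## II. PROBLEM FORMULATION

Consider the system
$$dx_t=G(x_t)u_t\,dt+\epsilon\,dB_t,\qquad x_0=0,\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $m<n$ and $G=[g_1,\dots,g_m]$. The Brownian motion $B$ has covariance $W$ per unit time. A policy is any progressively measurable, locally square integrable control, so memory and randomization are allowed. For $Q,R\succ0$, set
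$$J_T(u)=\frac1T\,\mathbb E\int_0^T\tfrac12\big(x_t'Qx_t+u_t'Ru_t\big)\,dt,\qquad J_\infty(u)=\limsup_{T\to\infty}J_T(u).$$
Let $J_T^*(\epsilon)$ be the infimum over all policies, for $0<T\le\infty$.

Let $\Delta_k$ be the span at $0$ of the Lie brackets of the $g_i$ of length at most $k$. Let $d(x,x')$ be the infimum of $\int|u|\,dt$ over inputs that steer the noiseless system from $x$ to $x'$. We assume the following throughout.

- **A1.** The $g_i$ are smooth, bounded and Lipschitz, and are linearly independent at $0$. Also $\Delta_r=\mathbb R^n$ for some $r$. We take the least such $r$, so $r\ge2$.
- **A2.** $d(x,0)\le C(1+|x|)$ for all $x$.
- **A3.** The range of $W$ is not contained in $\Delta_{r-1}$.

A2 holds, for example, if the fields are periodic and bracket generating everywhere. A3 holds if $W\succ0$.

After a linear change of state, $Q=I$ and each $\Delta_k$ is spanned by the first $\dim\Delta_k$ coordinate vectors. After a linear change of input, $g_i(0)=e_i$. We keep the symbols $W$ and $R$ for the transformed matrices. The *weight* $w_j$ is the least $k$ with $e_j\in\Delta_k$.

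Write a point as $(p,y)\in\mathbb R^m\times\mathbb R^{n-m}$. Let $z\in\mathbb R^q$ be the part of $y$ of weight $r$, where $q=n-\dim\Delta_{r-1}$. Let $\pi$ be the projection onto $z$, and let $\iota z=(0,\dots,0,z)$. By A3, $\Sigma=\pi W\pi'$ is nonzero. We use the notation
$$L=\tfrac12\operatorname{tr}(\Sigma\nabla_z^2),\qquad |u|_R^2=u'Ru,\qquad |v|_*^2=v'R^{-1}v,\qquad b=\epsilon^{1/(2r-1)}.$$
The constant $C$ may change from line to line, and $o(1)$ refers to $b\to0$.

## III. AN ASYMPTOTICALLY EXACT DECOUPLING PRINCIPLE

### A. Nilpotent Approximation at the Target

Let $\delta_b(x)=(b^{w_j}x_j)_j$. A chart $\kappa$ with $\kappa(0)=0$ and $D\kappa(0)=I$ is *privileged* if $\kappa_j(x)=O(d(0,x)^{w_j})$ for every $j$. We use the following standard facts, which hold at singular points as well [9], [10, Ch. 10], [11, Ch. 2].

Privileged charts exist. In any such chart, the rescaled fields $g_i^b(X)=b\,\delta_{1/b}\,g_i(\delta_bX)$ converge in $C^\infty$ on compact sets to fields $\hat g_i$. The $j$th component of $\hat g_i$ is a homogeneous polynomial of weighted degree $w_j-1$. The distance $\hat d$ defined by the $\hat g_i$ is finite and continuous, and
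$$b^{-1}d(\kappa^{-1}\delta_bX,\ \kappa^{-1}\delta_bX')\to\hat d(X,X')\tag{2}$$
uniformly on compact sets. Finally, $d(x,0)\le C|x|^{1/r}$ near $0$.

We need a chart in which all higher layers are frozen when $p=0$.

**Lemma 1.** *There is a privileged chart in which $g_i=\partial_{p_i}$ on $\{p=0\}$. In this chart,*
$$\hat g_i=\partial_{p_i}+a_i(p,y)\cdot\partial_y,\qquad a_i(0,y)=0,\qquad \operatorname{div}_ya_i=0,$$
*and $a_i$ does not depend on $z$. Moreover, $|g_i^b-\hat g_i|\le o(1)|p|$ uniformly on compact sets.*

We fix this chart from now on.

### B. Decoupled Approach for Regulation

*Open Loop Design.* For the noiseless system $\dot X=\sum_iu_i\hat g_i(X)$, let
$$\mathcal A(X,X')=\inf\int\tfrac12\big(|p|^2+|u|_R^2\big)\,dt,\qquad c(\xi)=\mathcal A(0,\iota\xi).\tag{3}$$
The infimum is over trajectories from $X$ to $X'$ of any finite duration. Thus $c(\xi)$ is the price of shifting the last layer by $\xi$ while restoring all other coordinates. Translation invariance in $z$ gives $\mathcal A(\iota z,\iota z')=c(z'-z)$.

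**Lemma 2.** *The function $\mathcal A$ is symmetric and continuous, and satisfies the triangle inequality. It tends to infinity as $X\to\infty$, uniformly for $X'$ in a compact set. The function $c$ is even, subadditive and homogeneous of degree $2/r$, with*
$$C^{-1}|\xi|^{2/r}\le c(\xi)\le C|\xi|^{2/r}.$$

*Closed Loop Design.* Consider a Brownian motion in $\mathbb R^q$ with covariance $\Sigma$ and holding cost $\frac12|z|^2$. It may be shifted by $\xi$ at the price $c(\xi)$. Let $\mathcal C$ be the set of functions satisfying $|\phi(z)-\phi(z')|\le c(z-z')$ for all $z,z'$. We define the long-run value of this problem in dual form:
$$\lambda=\sup\big\{\mu:\ L\phi+\tfrac12|z|^2\ge\mu\text{ as distributions, for some }\phi\in\mathcal C\big\}.\tag{4}$$
To obtain a policy, we sample the problem with period $\tau$. Let $H_\tau$ denote convolution with $N(0,\tau\Sigma)$.

**Lemma 3.** *For each $\tau>0$ there are a number $\lambda_\tau\in(0,\lambda]$ and a function $\phi_\tau\in\mathcal C$, bounded below, such that*
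$$\phi_\tau(z)+\tau\lambda_\tau=\min_{z'}\Big[c(z'-z)+\tfrac\tau2|z'|^2+H_\tau\phi_\tau(z')\Big].\tag{5}$$
*The minimum is attained by a bounded Borel map $z'=\Gamma_\tau(z)$.*

Problem (3) does not involve the noise. Problem (5) involves the nonlinear dynamics only through $c$. Neither depends on $\epsilon$. Together they determine the optimal cost.

**Theorem 1.** *Assume A1–A3. Then $0<\lambda<\infty$, and for every $\eta>0$ there are $C,\epsilon_0>0$ such that*
$$\Big|J_T^*(\epsilon)-\lambda\,\epsilon^{\frac{2r}{2r-1}}\Big|\le\eta\,\epsilon^{\frac{2r}{2r-1}}+\frac CT\,\epsilon^{\frac2{2r-1}}\tag{6}$$
*for all $0<\epsilon<\epsilon_0$ and $0<T\le\infty$. In particular,*
$$J_\infty^*(\epsilon)=(\lambda+o(1))\,\epsilon^{2r/(2r-1)}.$$
*Algorithm 1, with suitable parameters, achieves the upper bound in (6). Furthermore, $\lambda_\tau\le\lambda\le\lambda_\tau+\frac\tau4\operatorname{tr}W$ for every $\tau>0$.*

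The two halves of the proof are Propositions 1 and 2.

### C. Lower Bound for All Policies

We turn a function from (4) into a test function for the full system. Write $\hat g\psi=(\hat g_1\psi,\dots,\hat g_m\psi)$, and similarly for $g$ and $g^b$.

**Lemma 4.** *Let $\mu<\lambda$ and $\eta>0$. There is a function $\psi$ on $\mathbb R^n$, constant outside a compact set, such that $\psi$ and all its $y$-derivatives are Lipschitz, and*
$$|\hat g\psi|_*\le(1+\eta)|p|\quad\text{a.e.},\qquad (L\psi)(\iota z)+\tfrac12|z|^2\ge\mu\quad\text{for all }z.$$

The factor $|p|$ is essential. A fixed additive error in the first inequality would cost order $b^2$ per unit time, which is far larger than the quantity $b^{2r}$ that we want to bound.

**Proposition 1.** *For each $\mu\in(0,\lambda)$ there are $C,\epsilon_0>0$ such that every policy satisfies*
$$J_T(u)\ge\mu b^{2r}-Cb^2/T\qquad(\epsilon<\epsilon_0,\ T>0).$$

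*Proof.* Choose $\mu_1<\lambda$ and $\eta\in(0,1/10)$ with $\mu_1>(1+9\eta)\mu$. Take $\psi$ from Lemma 4 for $\mu_1$ and $\eta$. Let $\psi_b$ be its mollification in $p$ at the scale $\rho=b^{r-1/2}$.

The derivatives of $\psi_b$ are supported in a fixed compact set. Those of first and second order are bounded uniformly in $b$, except that $\partial_p^2\psi_b=O(1/\rho)$. Also $L\psi_b=L\psi+O(\rho)$.

Since $a_i$ is locally Lipschitz and $\partial_y\psi$ is bounded, this mollification commutes with $\hat g_i$ up to $O(\rho)$. Together with Lemma 1, this gives
$$|g^b\psi_b|_*\le(1+2\eta)|p|+C\rho$$
for small $b$.

Define $\Psi(x)=b^2\psi_b(\delta_{1/b}\kappa(x))$, and extend it to $\mathbb R^n$ by its constant value. It is smooth, has oscillation $O(b^2)$, and is constant outside a ball $\{|x|\le C_0b\}$. Inside this ball, write $\kappa(x)=(p,y)$ and $X=\delta_{1/b}\kappa(x)$.

*The control term.* We have $g\Psi(x)=b\,(g^b\psi_b)(X)$. Hence $|g\Psi|_*\le(1+2\eta)|p|+Cb^{r+1/2}$. For every $u$, it follows that
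$$u\cdot g\Psi+\tfrac12|u|_R^2\ge-\tfrac12|g\Psi|_*^2\ge-\tfrac12(1+6\eta)|p|^2-o(b^{2r}).\tag{7}$$

*The noise term.* By the chain rule,
$$\nabla^2\Psi=\sum_{j,k}b^{2-w_j-w_k}\,\partial_j\partial_k\psi_b\,\nabla\kappa_j\nabla\kappa_k'+\sum_jb^{2-w_j}\,\partial_j\psi_b\,\nabla^2\kappa_j.$$
The terms with two $p$-derivatives are $O(b^{1/2-r})$. All remaining terms, except those with two $z$-derivatives, are $O(b^{3-2r})$. Both bounds are $o(b^{2-2r})$ because $r\ge2$. Using $\epsilon^2=b^{4r-2}$ and $D\kappa=I+O(b)$, we obtain, uniformly in the ball,
$$\tfrac{\epsilon^2}2\operatorname{tr}(W\nabla^2\Psi)=b^{2r}\big(L\psi(X)+o(1)\big).\tag{8}$$

Choose $M$ with $\eta M^2\ge\mu_1+\sup|L\psi|$. We claim that
$$b^{2r}L\psi(X)+\tfrac12|z|^2+\eta|\kappa(x)|^2\ge(\mu_1-o(1))b^{2r}.\tag{9}$$
If $|\kappa(x)|\ge Mb^r$, this follows from the choice of $M$. Otherwise $X=\iota(z/b^r)+O(b)$, and it follows from Lemma 4.

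*Conclusion.* The coordinates $p$ and $z$ are disjoint, and $|\kappa(x)|=(1+O(b))|x|$. Adding (7)–(9) gives
$$u\cdot g\Psi+\tfrac{\epsilon^2}2\operatorname{tr}(W\nabla^2\Psi)+\tfrac{1+9\eta}2\big(|x|^2+|u|_R^2\big)\ge(\mu_1-o(1))b^{2r}.$$
This also holds outside the ball, where $\Psi$ is constant and $|x|^2\ge C_0^2b^2$.

For any policy of finite cost, Itô's formula now yields
$$(1+9\eta)\,TJ_T(u)\ge(\mu_1-o(1))b^{2r}T-Cb^2.$$
The proposition follows. ∎

## IV. THE DECOUPLED REGULATION ALGORITHM

The policy alternates between a short open loop maneuver and a long interval with no input. It measures the state once per cycle.

### A. Open Loop Maneuvers

The prices computed in (3) can be realized on the true noiseless system.

**Lemma 5.** *Given $M,\eta>0$, there are $T_0\ge1$ and $C$ such that the following holds for small $b$. Whenever $|Y|,|z'|\le M$, some input on $[0,T_0]$ steers $\dot x=G(x)u$ from $b^rY$ to $b^r\iota z'$, with*
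$$\int_0^{T_0}|u|\,dt\le Cb,\qquad\int_0^{T_0}\tfrac12\big(|x|^2+|u|_R^2\big)\,dt\le b^2\big(c(z'-\pi Y)+\eta\big).$$

For $x=b^rY$ with $|Y|>M$, we use a *recovery maneuver*. By A2 and the local distance estimate, there is an input steering $x$ to $0$ whose length $\ell=\int|u|\,dt$ satisfies
$$\ell\le C(|x|^{1/r}+|x|)\le Cb(1+|Y|).$$
Let $\Lambda$ be a Lipschitz constant of $G$. Traverse this path at constant speed in time $e^{-2\Lambda\ell}$, then apply zero input until time $T_0$. The noiseless cost is at most
$$C\ell^2e^{2\Lambda\ell}\le Cb^2e^{C|Y|},\tag{10}$$
where $C$ does not depend on $M$ or $\eta$.

### B. Algorithm Summary

> **Algorithm 1.** Fix $\tau,\eta>0$ and $M\ge\sup|\Gamma_\tau|$, where $\Gamma_\tau$ is obtained from (3) and (5). For $k=0,1,\dots$:
>
> 1. Measure the state $x$. Set $Y_k=x/b^r$ and $z_k=\pi Y_k$.
> 2. If $|Y_k|\le M$, set $z_k^+=\Gamma_\tau(z_k)$ and apply the input of Lemma 5 with target $b^r\iota z_k^+$. Otherwise, set $z_k^+=0$ and apply the recovery maneuver.
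> 3. Apply zero input for time $\tau b^{2-2r}$.

The inputs can be chosen measurably. An input chosen for one pair of endpoints also serves all nearby pairs, with endpoint error at most $\epsilon$ and cost error at most $\epsilon^2$. Countably many such neighborhoods cover all pairs. These errors are absorbed in the estimates below.

### C. Closed Loop Cost

**Proposition 2.** *For any $\tau,\eta>0$, if $M$ is large enough and then $\epsilon$ is small enough, Algorithm 1 satisfies*
$$J_T\le\Big(\lambda_\tau+\frac\tau4\operatorname{tr}W+\frac{3\eta}\tau\Big)b^{2r}+\frac{Cb^2}T\qquad\text{for all }T>0.$$

*Proof.* During a maneuver, let $\bar x$ be the noiseless trajectory. Restart time and $B$ at the beginning of the maneuver. Gronwall's inequality gives
$$\sup_{s\le t}|x_s-\bar x_s|\le\epsilon\,e^{\Lambda\int_0^t|u|}\sup_{s\le t}|B_s|.$$
For the inputs of Lemma 5, the exponential factor is at most $2$ when $b$ is small. During the moving part of a recovery, Brownian scaling cancels this factor exactly.

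In both cases, the deviation over $[0,T_0]$ is therefore at most $\epsilon S_k$. Conditionally on the past, $S_k$ satisfies a Gaussian tail bound depending only on $T_0$ and $W$.

Since $\epsilon/b^r=b^{r-1}$, the next measurement is
$$Y_{k+1}=\iota z_k^++\sqrt\tau\,N_k+e_k,\qquad|e_k|\le b^{r-1}S_k,\tag{11}$$
where $N_k\sim N(0,W)$ is independent of everything before the coasting interval. The $z_k^+$ are bounded. Hence, once $b$ is small enough, the $Y_k$ satisfy a Gaussian tail bound that does not depend on $k$, $M$ or $\eta$.

Condition on the information at the start of cycle $k$. The expected cost of coasting is
$$b^2\Big(\tfrac\tau2|z_k^+|^2+\tfrac{\tau^2}4\operatorname{tr}W+o(1)\Big).$$
If $|Y_k|\le M$, the expected cost of the maneuver is at most $b^2(c(z_k^+-z_k)+\eta+o(1))$. Otherwise, by (10), it is at most $b^2(Ce^{C|Y_k|}+o(1))$. Finally, by (11) and the Hölder continuity of $\phi_\tau$, the conditional mean of $\phi_\tau(z_{k+1})$ is $H_\tau\phi_\tau(z_k^+)+o(1)$.

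Let $D_k$ be the cost of cycle $k$. Use (5) when $|Y_k|\le M$, and use the lower bound on $\phi_\tau$ otherwise. This gives, uniformly in $k$,
$$\begin{aligned}b^{-2}\,\mathbb ED_k\le{}&\tau\lambda_\tau+\tfrac{\tau^2}4\operatorname{tr}W+\eta+o(1)+\mathbb E\big[\phi_\tau(z_k)-\phi_\tau(z_{k+1})\big]\\&+C\,\mathbb E\big[e^{C|Y_k|};\,|Y_k|>M\big].\end{aligned}$$
Choose $M$ so that the last term is at most $\eta$. Then choose $b$ so that the $o(1)$ term is at most $\eta$.

At most $1+Tb^{2r-2}/\tau$ cycles meet $[0,T]$. On summing over them, the terms in $\phi_\tau$ telescope to at most $\phi_\tau(0)-\inf\phi_\tau$. This proves the bound. ∎

*Proof of Theorem 1.* Propositions 1 and 2 give $\mu\le\lambda_\tau+\frac\tau4\operatorname{tr}W$ for every $\mu<\lambda$. Together with Lemma 3, this proves the stated bounds on $\lambda$. To obtain (6), take $\mu$ close to $\lambda$ in Proposition 1. In Proposition 2, take $\tau$ small and then $\eta/\tau$ small. ∎

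## V. EXAMPLES AND COMPARISONS

### A. Explicit Constants

**Proposition 3.** *Suppose $q=1$. Let $F(t)=t^2-t^4/12$ and*
$$\gamma_r=\sup_{0\le s<t}\frac{F(t)-F(s)}{(t-s)^{2/r}}.$$
*Then $\lambda=\big(c(1)\Sigma/\gamma_r\big)^{r/(2r-1)}$.*

*Proof.* The function $f_\mu(z)=\mu^2F(z/\sqrt\mu)/\Sigma$ solves $Lf_\mu+\frac12z^2=\mu$.

Suppose $\phi$ is feasible in (4) for some $\mu>0$. By symmetrization, we may take it even. Then $\phi-f_\mu$ is even and convex, so it is nondecreasing on $[0,\infty)$. Hence $f_\mu(t)-f_\mu(s)\le c(t-s)$ for $0\le s<t$. This is equivalent to $\mu^{2-1/r}\gamma_r\le c(1)\Sigma$.

Conversely, assume this inequality, and set $\phi(z)=f_\mu(\min\{|z|,\sqrt{6\mu}\})$. This function is $C^1$ and nondecreasing in $|z|$, and it belongs to $\mathcal C$. Where it is constant, $\frac12z^2\ge3\mu$. It is therefore feasible in (4). ∎

When $r=2$, the open loop problem can also be solved. Here $c$ is a norm. For $v\in\mathbb R^q$, put $\Omega(v)_{ij}=v\cdot\pi[g_i,g_j](0)$. A closed loop in $p$ produces a shift $\xi$ with $v\cdot\xi=\frac12\int p'\Omega(v)\dot p\,dt$. Applying Plancherel's theorem to the condition $v\cdot\xi\le c(\xi)$ gives
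$$c(\xi)=\max\big\{v\cdot\xi:\ I+\omega^2R+i\omega\,\Omega(v)\succeq0\text{ for all }\omega\in\mathbb R\big\}.$$

*Unicycle.* Take $g_1=(\cos x_2,0,\sin x_2)$, $g_2=(0,1,0)$ and identity matrices $Q,R,W$. Then $c(\xi)=2|\xi|$ and $\gamma_2=4\sqrt2/3$. Thus
$$J_\infty^*(\epsilon)\sim\tfrac12\,(3\epsilon^2)^{2/3}.$$

*Trailers.* A unicycle with $k$ aligned trailers has $r=k+2$ and $q=1$. The cost has order $\epsilon^{(2k+4)/(2k+3)}$. By Proposition 3, one noiseless optimization, for $c(1)$, determines its constant.

*Swimmers.* For a kinematic three-link swimmer that satisfies A1–A3 and has bracket dimensions $(2,3,5)$ at the target, the cost has order $\epsilon^{6/5}$. Problem (5) is then two-dimensional.

### B. Accuracy, Effort and Horizon

Let $P_T$ and $U_T$ be the time averages of $\mathbb E|x_t|^2$ and $\mathbb E|u_t|_R^2$ over $[0,T]$.

**Corollary 1.** *Assume A1–A3. Put $\nu=4-2/r$ and $K_*=(2\lambda/\nu)^\nu(\nu-1)^{\nu-1}$.*

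*(a) For each $\eta>0$ there is $P_0>0$ with the following property. For every $\epsilon>0$ and every policy, each finite limit point $(P,U)$ of $(P_T,U_T)$ as $T\to\infty$ with $P\le P_0$ satisfies*
$$U\,P^{3-2/r}\ge(1-\eta)K_*\,\epsilon^4.$$
*The constant $K_*$ cannot be increased.*

*(b) For small $\epsilon$ and all $T>0$, the cost $J_T^*(\epsilon)$ is within constant factors of $\min\{\epsilon^2T,\ \epsilon^{2r/(2r-1)}\}$.*

*Proof.* For $s>0$, the process $x_{st}$ solves (1) with control $su_{st}$ and noise level $\epsilon\sqrt s$. Apply Proposition 1 to it on $[0,T/s]$. With $v=(s\epsilon^2)^{2/\nu}$, we get
$$\tfrac12(P_T+s^2U_T)\ge\mu v-\frac{Cv^2}{\epsilon^2T}\qquad\text{whenever }s\epsilon^2<\epsilon_0^2.\tag{12}$$

(a) Pass to the limit point. Taking $s$ small shows that $P>0$. Now choose $s$ so that $2\mu v=\nu P/(\nu-1)$, which is allowed when $P$ is small. Then $s^2U\ge P/(\nu-1)$. This rearranges to $UP^{\nu-1}\ge(\mu/\lambda)^\nu K_*\epsilon^4$. Take $\mu$ close to $\lambda$.

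For sharpness, the arithmetic–geometric mean inequality gives
$$UP^{\nu-1}\le(\nu-1)^{\nu-1}\big((P+U)/\nu\big)^\nu.$$
For Algorithm 1 at small noise, the right side divided by $\epsilon^4$ can be made arbitrarily close to $K_*$, with $P$ arbitrarily small. The time change preserves both $P$ and $U/\epsilon^4$, so these examples transfer to every noise level.

(b) For the lower bound, take $v=\min\{b^{2r},\mu\epsilon^2T/(2C)\}$ in (12), which corresponds to $s\le1$. For the upper bound, use $u=0$ when $T\le b^{2-2r}$, and use Proposition 2 otherwise. ∎

For the unicycle above, part (a) reads $UP^2\ge(\frac43-o(1))\epsilon^4$ as $P\to0$.

### C. Performance Comparison

**Static feedback:** The stationary analogue of D2C keeps the nominal trajectory at rest and stabilizes the controllable part of the linearization. Its long-run cost does not tend to zero with the noise. The mechanism is diffusion along a manifold of equilibria, as studied in [19].

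**Proposition 4.** *Let $u=h(x)$, where $h$ is smooth and Lipschitz, $h(0)=0$, and $Dh(0)G(0)$ is Hurwitz. There is $c_h>0$ such that $J_\infty\ge c_h$ for every $\epsilon>0$.*

*Proof.* Near $0$, the set $\{h=0\}$ is a normally attracting manifold of equilibria of $\dot x=G(x)h(x)$. The limit map $\Pi$ of this flow is therefore smooth near $0$ [20]. It is constant along trajectories, and $\ker D\Pi(0)=\Delta_1$. Since $\dot h=Dh\,G\,h$, some positive definite quadratic form $V$ in $h$ is nonincreasing along trajectories near $0$.

Let $\chi\ge0$ be a smooth nonincreasing cutoff on $[0,\infty)$, equal to $1$ near $0$ and with small support. The function $\Psi=\chi(V)\chi(|\Pi|^2)|\Pi|^2$ extends smoothly by zero, and $Gh\cdot\nabla\Psi\ge0$.

By A3, $\operatorname{tr}(W\nabla^2\Psi(0))>0$. Hence $\operatorname{tr}(W\nabla^2\Psi)\ge c_0-C|x|^2$ everywhere, for some $c_0>0$. Itô's formula gives $\liminf_TP_T\ge c_0/C$. ∎

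**Steady small motions:** For $r\ge3$, rare large excursions are necessary. Let $P_4$ be the upper limit of the time average of $\mathbb E|x_t|^4$.

**Proposition 5.** *If $r\ge3$, there are $c_0,J_0>0$ such that every policy with $J=J_\infty\le J_0$ satisfies $P_4\ge c_0\epsilon^4/J^2$.*

*Proof.* Corollary 1(a) shows that $J>0$. Choose $e$ with $e'\Sigma e>0$. Let $\zeta$ be smooth and compactly supported, with $\zeta=e\cdot\pi\kappa$ near $0$.

In the chart, $g_i\zeta$ vanishes on $\{p=0\}$ and has no Taylor term of weighted degree below $r-1\ge2$. It therefore has no constant or linear term, so $|g\zeta|\le C|x|^2$.

Apply Itô's formula to the bounded function $(\zeta^2+J)^{1/2}$. Its drift is at least
$$\frac{\epsilon^2}2\,\frac{J\,\nabla\zeta'W\nabla\zeta}{(\zeta^2+J)^{3/2}}-C\epsilon^2-C|u||x|^2.$$
For large $T$, the event $|x|^2\le8J$ has time-averaged probability at least $1/2$. On this event, the first term is at least $\epsilon^2/(C\sqrt J)$ if $J_0$ is small. Averaging and applying Cauchy–Schwarz gives
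$$\frac{\epsilon^2}{C\sqrt J}\le C\epsilon^2+C\sqrt{JP_4}.$$
For small $J_0$, the first term on the right can be absorbed on the left. ∎

**Remark 1.** Suppose a family of policies has $P_4=O(J^2)$, as a stationary Gaussian closed loop would. For $r\ge3$, Proposition 5 then forces $J\gtrsim\epsilon$. This exceeds the optimum by the unbounded factor $\epsilon^{-1/(2r-1)}$.

## VI. CONCLUSIONS

For driftless systems satisfying A1–A3, regulation against small noise costs $(\lambda+o(1))\epsilon^{2r/(2r-1)}$ per unit time. No policy keeps the $O(\epsilon^2)$ rate over long horizons. The design nevertheless decouples, with no loss in the leading constant. Trajectory optimization determines the price of each correction, and a problem of dimension $q$ determines when and how far to correct.

The corresponding results for systems with drift, and for noise that misses the last bracket layer, remain open. So does the number of simulator rollouts needed to learn the maneuvers.

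## REFERENCES

[1] R. Wang, K. Parunandi, D. Yu, D. Kalathil and S. Chakravorty, "Decoupled data based approach for learning to control nonlinear dynamical systems," arXiv:1904.08361, 2019.

[2] W. H. Fleming, "Stochastic control for small noise intensities," *SIAM J. Control*, vol. 9, 1971.

[3] M. N. G. Mohamed, S. Chakravorty, R. Goyal and R. Wang, "On the feedback law in stochastic optimal nonlinear control," arXiv:2004.01041.

[4] F. Messerer, K. Baumgärtner, S. Lucia and M. Diehl, "Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty," arXiv:2403.04559, 2024.

[5] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[6] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, 1992.

[7] P. Lucibello and G. Oriolo, "Robust stabilization via iterative state steering with an application to chained-form systems," *Automatica*, vol. 37, 2001.

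[8] J.-M. Coron, L. Grüne and K. Worthmann, "Model predictive control, cost controllability, and homogeneity," arXiv:1906.05112.

[9] A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[10] A. Agrachev, D. Barilari and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, 2020.

[11] F. Jean, *Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning*, Springer, 2014.

[12] R. Montgomery, "Isoholonomic problems and some applications," *Comm. Math. Phys.*, vol. 128, 1990.

[13] J. M. Harrison, T. M. Sellke and A. J. Taylor, "Impulse control of Brownian motion," *Math. Oper. Res.*, vol. 8, 1983.

[14] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE CDC*, 2002.

[15] H. M. Soner and N. Touzi, "Homogenization and asymptotics for small transaction costs," *SIAM J. Control Optim.*, vol. 51, 2013.

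[16] J. Cai, M. Rosenbaum and P. Tankov, "Asymptotic lower bounds for optimal tracking: a linear programming approach," *Ann. Appl. Probab.*, vol. 27, 2017.

[17] A. Fathi and A. Siconolfi, "Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation," *Invent. Math.*, vol. 155, 2004.

[18] K. O. Friedrichs, "The identity of weak and strong extensions of differential operators," *Trans. Amer. Math. Soc.*, vol. 55, 1944.

[19] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, 1991.

[20] K. J. Falconer, "Differentiation of the limit mapping in a dynamical system," *J. London Math. Soc.*, vol. 27, 1983.

## APPENDIX

### A. Proof of Lemma 1

Start with any privileged chart $\tilde\kappa$, and let $S=\{\tilde\kappa_1=\dots=\tilde\kappa_m=0\}$. By the inverse function theorem, each $x$ near $0$ can be written uniquely as
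$$x=\exp\Big(\sum_ip_ig_i\Big)(x^\flat),\qquad x^\flat\in S,$$
with $p$ and $x^\flat$ small. Set $y=(\tilde\kappa_j(x^\flat))_{j>m}$ and $\kappa=(p,y)$. Then $D\kappa(0)=I$, and $g_i=\partial_{p_i}$ on $S=\{p=0\}$.

We have $|p|\le C|x|\le Cd(0,x)$. Hence $d(0,x^\flat)\le d(0,x)+|p|\le Cd(0,x)$. It follows that $\kappa_j(x)=O(d(0,x)^{w_j})$ for all $j$, so $\kappa$ is privileged.

The identity $g_i^b=\partial_{p_i}$ on $\{p=0\}$ passes to the limit. Convergence in $C^1$ then gives $|g_i^b-\hat g_i|\le o(1)|p|$. By homogeneity, the $j$th component of $\hat g_i$ depends only on coordinates of weight below $w_j$. This proves the remaining claims. ∎

### B. Proof of Lemma 2

Time reversal gives symmetry, and concatenation gives the triangle inequality. Traversing a nearly shortest path at unit speed shows that
$$\mathcal A(X,X')\le C\,\hat d(X,X')\big(1+|p|+\hat d(X,X')\big)^2.$$
Hence $\mathcal A$ is finite and continuous.

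Replacing $(X,u)$ by $(\delta_sX,su)$ preserves the dynamics and multiplies the cost by $s^2$. These facts give all the properties of $c$ except its lower bound.

For that bound, let
$$N(X)=\Big(\sum_jX_j^{2r!/w_j}\Big)^{1/r!}.$$
This function is smooth away from $0$ and has weighted degree $2$. Thus $\hat g_iN$ has weighted degree $1$. On $\{p=0\}$ it equals $\partial_{p_i}N$, which is zero. By compactness of $\{N=1\}$ and homogeneity, $|\hat g_iN|\le C|p|$.

Integrate along a trajectory, on the intervals where $X\ne0$. Since $|p||u|\le C(|p|^2+|u|_R^2)$, we obtain
$$|N(X)-N(X')|\le C\mathcal A(X,X').$$
This proves both the lower bound on $c$ and the growth of $\mathcal A$. ∎

### C. Proof of Lemma 3

Let $\mathcal T\phi$ denote the right side of (5), for $\phi\in\mathcal C$. Then $H_\tau\phi\in\mathcal C$, and subadditivity gives $\mathcal T\phi\in\mathcal C$.

Replacing $z'$ by $0$ changes each of the first and third terms in (5) by at most $c(z')$. The minimization can therefore be restricted to the compact set
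$$\{z':\ \tfrac\tau2|z'|^2\le2c(z')\},$$
which does not depend on $z$ or $\phi$.

The set $\{\phi\in\mathcal C:\phi(0)=0\}$ is convex, and compact under locally uniform convergence. The map $\phi\mapsto\mathcal T\phi-\mathcal T\phi(0)$ is continuous on it, by dominated convergence and the preceding restriction. The Schauder–Tychonoff theorem gives a fixed point $\phi_\tau$. It solves (5) with $\tau\lambda_\tau=\mathcal T\phi_\tau(0)$. The lexicographically least minimizer defines a bounded Borel map $\Gamma_\tau$.

Since the minimizers are bounded, $\phi_\tau(z)\to\infty$ as $|z|\to\infty$. As $\Sigma\ne0$, it follows that $H_\tau\phi_\tau>\min\phi_\tau$ everywhere. Evaluating (5) at a minimum point of $\phi_\tau$ gives $\lambda_\tau>0$.

Finally, $\bar\phi=\tau^{-1}\int_0^\tau H_t\phi_\tau\,dt$ belongs to $\mathcal C$. Taking $z'=z$ in (5) gives
$$L\bar\phi=\frac{H_\tau\phi_\tau-\phi_\tau}\tau\ge\lambda_\tau-\tfrac12|z|^2.$$
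Thus $\lambda_\tau\le\lambda$. ∎

### D. Proof of Lemma 4

*Step 1: truncation.* Take $\phi\in\mathcal C$ that is feasible in (4) for a value larger than $\mu$. For a sufficiently narrow even mollifier $\chi$ on $\mathbb R^q$, there is $\mu'>\mu$ with
$$L(\phi*\chi)+\tfrac12|z|^2\ge\mu'.\tag{13}$$
Because $\int L\chi=0$, the functions $L(f*\chi)$ are bounded uniformly over $f\in\mathcal C$. Outside a fixed ball, (13) therefore holds for every member of $\mathcal C$.

Replace $\phi$ by $\min\{M,\max\{\phi,c-M\}\}$, which belongs to $\mathcal C$. For large $M$, this leaves $\phi*\chi$ unchanged near that ball, so (13) still holds. Now $\phi\le M$, with equality outside a compact set.

*Step 2: extension.* Define
$$\psi_0(X)=\min\Big\{M,\ \inf_z\big[\mathcal A(X,\iota z)+\phi(z)\big]\Big\}.$$
Since $\phi\in\mathcal C$, we have $\psi_0(\iota z)=\phi(z)$. By Lemma 2, $\psi_0$ equals $M$ outside a compact set and satisfies $|\psi_0(X)-\psi_0(X')|\le\mathcal A(X,X')$. In particular, it is continuous.

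Apply the last inequality along the flow of a constant input $u$, divide by the elapsed time, and let that time tend to zero. The distributional derivatives $\hat g_i\psi_0$ are then bounded functions, and
$$u\cdot\hat g\psi_0\le\tfrac12(|p|^2+|u|_R^2)\quad\text{a.e.}$$
Optimizing over rational $u$ gives $|\hat g\psi_0|_*\le|p|$ a.e.

Let $\psi_1$ be the convolution of $\psi_0$ with $\chi$ in $z$. The fields do not depend on $z$, so $|\hat g\psi_1|_*\le|p|$ a.e. The function $L\psi_1$ is continuous and compactly supported. By (13),
$$(L\psi_1)(\iota z)+\tfrac12|z|^2\ge\mu'.$$

*Step 3: smoothing with an error proportional to $|p|$.* Let $\psi=\psi_1*\chi_\sigma$, where $\chi_\sigma$ is a standard mollifier of width $\sigma$ in $y$ alone. As $\sigma\to0$, $L\psi\to L\psi_1$ uniformly. The second inequality of the lemma therefore holds for small $\sigma$.

Since $\operatorname{div}_ya_i=0$, integration by parts gives
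$$\hat g_i\psi-(\hat g_i\psi_1)*\chi_\sigma=\int\big[\psi_1(p,y')-\psi_1(p,y)\big]\big[a_i(p,y)-a_i(p,y')\big]\cdot\nabla\chi_\sigma(y-y')\,dy'.$$
The identity $a_i(0,y)=0$ implies that, on compact sets,
$$|a_i(p,y)-a_i(p,y')|\le C|p|\,|y-y'|.$$
The integral is therefore at most $C|p|\,\omega(\sigma)$ in absolute value, where $\omega$ is the modulus of continuity of $\psi_1$. For small $\sigma$, we obtain $|\hat g\psi|_*\le(1+\eta)|p|$ a.e.

All $y$-derivatives of $\psi$ are bounded. Moreover,
$$\partial_{p_i}\psi=(\hat g_i\psi_1)*\chi_\sigma-\operatorname{div}_y\big[(a_i(\psi_1-M))*\chi_\sigma\big],$$
and the right side is bounded together with all its $y$-derivatives. This proves the Lipschitz claims. ∎

### E. Proof of Lemma 5

Fix $\theta\in(0,1)$, and take a finite $\theta$-net $\{\xi_j\}$ of the ball of radius $2M$ in $\mathbb R^q$. For each $j$, choose an input $u_j$ that steers the nilpotent system from $0$ to $\iota\xi_j$ at cost at most $c(\xi_j)+\theta$. Resting at $p=0$ is free, so we may give these inputs a common duration $T_0-1$.

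Given $Y$ and $z'$, choose $j$ with $|\xi_j-(z'-\pi Y)|\le\theta$. Apply $bu_j$ to the true noiseless system, starting from $b^rY$. In the coordinates $X=\delta_{1/b}\kappa(x)$, the initial point is $\iota\pi Y+O(b)$ and the dynamics are $\dot X=\sum_i(u_j)_i\,g_i^b(X)$.

This trajectory converges to the nilpotent trajectory from $\iota\pi Y$, uniformly in time, $Y$ and $j$. Along it, $|x|^2=b^2|p|^2+O(b^3)$, where $p$ denotes the first layer of $X$. Its cost is therefore at most
$$b^2\big(c(z'-\pi Y)+C\theta^{2/r}+\theta+o(1)\big).$$

In the rescaled coordinates, the endpoint is $\iota(\pi Y+\xi_j)+o(1)$ and the target is $\iota z'+O(b)$. By (2) and the homogeneity of $\hat d$, the corresponding true states are joined by a path of length at most $b(C\theta^{1/r}+o(1))$.

Traverse this path at constant speed in unit time. It stays within distance $b(C\theta^{1/r}+o(1))$ of the origin, so it costs at most $b^2(C\theta^{2/r}+o(1))$. The constants multiplying the powers of $\theta$ do not depend on $\theta$.

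The total input length is $O(b)$, since there are finitely many $u_j$. Taking $\theta$ small and then $b$ small proves the lemma. ∎
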